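# Certifying Clean Benchmark Items from a Random Sample of the Training Corpus: Finite-Sample FDR Control and Exact Asymptotic Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtering a benchmark with false discovery rate (FDR) control currently requires reference items distributed like the contaminated ones. But an item is usually known to be contaminated because a copy was found, which favors duplicated, well-memorized items. We study an auditor who sees each unit of the training corpus independently with known probability $\rho$, where a unit matches at most one of $n$ benchmark items. Our **C**orpus-**S**ample **A**udit (**CSA**) controls the FDR of the retained set in finite samples, for every corpus, model and set of detectors.

For i.i.d. items, $\rho\to0$ and all but at most one FDR level, we determine the largest power that a valid procedure can reach with probability tending to one. For $\rho=n^{-\kappa}$ with $1/\kappa$ not an integer, this limit is given by Bonferroni polynomials and can change only at $\kappa=1,1/3,1/5,\dots$. For copy numbers with power tails, we also find it when $\rho=n^{-o(1)}$ and $\rho\log n\to0$, and when $\rho\log n\to c$ for all but countably many $c$. In the last case it is determined by a Laguerre transform on $[0,c]$. When $\rho\log n\to\infty$, it equals the oracle power. Similar limits govern comparisons of models on the clean items.

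## 1 Introduction

Large language models (LLMs) are often trained on some of the items used to evaluate them. Zhang et al. (2026) propose to retain a subset of the benchmark in which the expected share of contaminated items, the FDR, is at most $\alpha$. They ask how to do so with maximal power. Their method, FTD, compares several detector scores with a reference set of contaminated items, fuses the resulting p-values, and applies the Benjamini–Hochberg (BH) procedure.

That analysis assumes that the reference has the same score distribution as the contaminated items under test. The direct way to obtain contaminated items is to search training data, and a search for paraphrases is costly: Spiesberger et al. (2026) searched a 1% sample of one pretraining corpus. Such a search favors items with many copies, and these are also the easiest to detect (Kandpal et al., 2022). The reference then makes a lightly contaminated item look clean. We show that this can drive the FDR to one.

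We therefore ask how much of a benchmark can be certified as clean after seeing a fraction $\rho$ of the corpus. This joins multiple testing to the problem of unseen species, and it has an exact answer. For each scale of $\rho$ we identify a *certifiable clean probability* $\pi^-(x)$ of an item with scores $x$. It takes the place of the posterior clean probability in the optimal selection rule.

- **Validity.** Under independent sampling at a known rate, CSA controls the FDR in finite samples. The detectors may be dependent, manipulated by the developer, or fused using the same data.
- **Exact power.** For i.i.d. items and $\rho\to0$, we prove matching asymptotic upper and lower bounds on the power reachable with high probability, except at one level $\alpha$. At polynomial rates they hold for every law of copies and scores. At rates from $n^{-o(1)}$ up to $c/\log n$, the impossibility half needs power tails and excludes countably many $c$.
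- **Consequences.** For power-tailed copy numbers with infinite third moment, the limit is the same throughout $1/n\ll\rho\ll1/\log n$. Also, certifying items as clean can begin at $\rho\gg1/n$, whereas certifying a positive fraction as contaminated is impossible for $\rho\ll n^{-1/2}$.

## 2 Related Works

**Data Contamination.** Hu et al. (2025) and Liu et al. (2026a) control the FDR when identifying training data, using knockoffs and known non-members respectively. Zhang et al. (2026) reverse the hypotheses in order to select clean items, and Liu et al. (2026b) treat several models jointly. Shihab et al. (2026) study limits on detecting contamination, and Wei et al. (2026) correct scores by planting items during training. Our calibration information is instead a random sample of the corpus.

**FDR Control.** Conformal methods control the FDR given an exchangeable reference (Bates et al., 2023; Marandon et al., 2024). Optimal power for a known two-group model is due to Sun and Cai (2007) and Nie and Wu (2023). Here the reference is biased by unobserved copy numbers, and the null distribution need not be estimable. Our degree-one estimate resembles that of Selective SeqStep (Barber and Candès, 2015). Our simultaneous bound follows the approach of Katsevich and Ramdas (2020).

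**Unseen Species.** Alternating weights on observed counts go back to Goodman (1949) and Good and Toulmin (1956), and moment bounds to Harris (1959). Prékopa (1988) identified the extremal polynomials used below. Moment matching gives lower bounds for counting distinct elements (Raskhodnikova et al., 2009; Wu and Yang, 2018). The scale $1/\log n$, Laguerre polynomials and the function $\exp\{-\tau(1+z)/(1-z)\}$ appear in Orlitsky et al. (2016), Polyanskiy et al. (2017) and Polyanskiy and Wu (2019). We borrow these tools, and the analytic continuation in Appendix A.5 is the classical Carleman transform (Domar, 1975).

The minimax results in this line concern worst-case estimation error, up to constant or logarithmic factors. We obtain the exact limit of valid one-sided inference at each law, including its dependence on the constant $c$, and use it to solve the selection problem.

## 3 Problem Definitions

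Item $i\in[n]$ has $k_i\in\{0,1,2,\dots\}$ copies in the training corpus, and it is **clean** if $k_i=0$. A vector $x_i$ in a standard Borel space $\mathcal X$ holds what is known before the corpus is sampled, such as detector scores and which models answered correctly.

The corpus consists of units, each a copy of at most one item. The auditor sees each unit independently with known probability $\rho\in(0,1)$. For fixed $(k_i,x_i)_{i\le n}$, the numbers of copies found are therefore independent, with
$$N_i\sim\mathrm{Bin}(k_i,\rho).$$
A possibly randomized procedure maps $(x_i,N_i)_{i\le n}$ to a retained set $S$. It is **valid** at level $\alpha\in(0,1)$ if, for every fixed $(k_i,x_i)_{i\le n}$,
$$\mathrm{FDR}=\mathbb E\left[\frac{|\{i\in S:k_i\ge1\}|}{|S|\vee1}\right]\le\alpha .$$

To study power, we let $(k_i,x_i)$ be i.i.d. from a fixed law $\Lambda$. Write $\mu_x$ for the law of $k$ given $x$, and $\pi(x)=\mu_x(0)$. We take the law of $x$ to be atomless, which is arranged by appending an independent uniform tie-breaker. Power is the fraction of clean items retained, and we ask what can be reached *with probability tending to one*. This excludes lotteries that occasionally retain a badly contaminated set (Nie and Wu, 2023).

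## 4 Methods

### 4.1 The BH Procedure

The natural way to run FTD here uses the found items as the reference and tests the rest. With a single detector, FTD is BH on the resulting conformal p-values.

**Proposition 1.** *If $\rho\to0$ and $n\rho\to\infty$, there is a law $\Lambda$ under which this procedure has FDR tending to one.*

*Proof.* Let $k$ equal $1$ or $K$ with equal probability, where $K>2/\alpha$. Let the detector report $k$, with smaller values looking cleaner. Single-copy items make up a fraction tending to $1/(K+1)$ of the reference, so their p-values tend to $1/(K+1)<\alpha/2$. They make up a fraction tending to $1/2$ of the tested items, so BH retains them with probability tending to one. No item is clean. □

### 4.2 CSA

**Stage 1: Bounding the Clean Indicator.** Let $\mathbb 1_0(k)=\mathbb 1\{k=0\}$. Call $q$ a *lower function* if $q\le\mathbb 1_0$ on the nonnegative integers, and an *upper function* if $q\ge\mathbb 1_0$. We use two countable families, together with the lower function $0$. Each member has a bounded weight function $h_q$, and $h_0=0$.

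A *Bonferroni polynomial* is $q(k)=\prod_{j=1}^e(1-k/a_j)$, with $e\ge0$ distinct positive integer roots, that does not change sign on $\{1,2,\dots\}$. It is a lower function for odd $e$ and an upper function for even $e$. Writing $q(k)=\sum_jc_j\binom kj$, put
$$h_q(j)=c_j\Big(\frac{1-\rho}{\rho}\Big)^j,\qquad\text{so that}\qquad\mathbb Eh_q(N)=(1-\rho)^kq(k).\tag{1}$$

A *Laguerre sum* is a finite sum $q(k)=\sum_lu_lL_k(s_l)$, with rational $u_l$ and rational $s_l\ge0$, that is a lower or an upper function. Here $L_k(s)=\sum_j\binom kj(-s)^j/j!$. Since $\mathbb E\binom Nj=\rho^j\binom kj$, put
$$h_q(j)=\sum_lu_lL_j(s_l/\rho),\qquad\text{so that}\qquad\mathbb Eh_q(N)=q(k).\tag{2}$$
This weight is bounded because $|L_j(s)|\le e^{s/2}$ for $s\ge0$ (Szegő, 1975).

**Stage 2: Certificates.** Fix a countable algebra $\mathcal A$ generating the Borel sets of $\mathcal X$. A *certificate* is a finite partition of $\mathcal X$ into cells from $\mathcal A$. Each cell carries a label $b\in\{-1,0,1\}$ and a function $q$ from Stage 1. This function is lower if $b=1$, upper if $b=-1$, and zero if $b=0$.

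Enumerate the certificates by $J=1,2,\dots$. For certificate $J$, let $W_i=b\,h_q(N_i)$, using the cell of $x_i$. Let $H$ be the maximum of $1$ and all values $|h_q(j)|$ over its cells. For $\delta\in(0,\alpha)$, integers $m\ge2$ and $\lambda=1/(mH)$, set
$$B_{J,m}=\sum_i(W_i-\lambda W_i^2)-\frac1\lambda\log\frac{J(J+1)m^2}{\delta}.$$
For $y\in\{-1,0,1\}^n$, we bound the clean total $C(y)=\sum_iy_i\mathbb 1_0(k_i)$ from below by
$$\hat C(y)=\sup_{J,m}\Big\{B_{J,m}-\sum_i\big(b_J(x_i)-y_i\big)_+\Big\}.$$

**Stage 3: FDR Control.** A set $S$ is *certified* if it is empty or $\hat C(\mathbb 1_S)\ge(1-\alpha+\delta)|S|$. Given a bounded Borel objective $w\ge0$, CSA returns a certified set maximizing $\sum_{i\in S}w(x_i)$. The default is $w=1$.

### 4.3 Theoretical Guarantee

Our asymptotic results assume that $\rho=\rho_n\to0$ in one of the following regimes.

| Regime | Sampling rate | Usable functions, besides $0$ |
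|---|---|---|
| $\mathrm P_D$, $D=0,1,\dots$ | $n\rho^D\to\infty$ and $n\rho^{D+1}\to0$ | Bonferroni polynomials of degree at most $D$ |
| $\mathrm I$ | $n\rho^D\to\infty$ for all $D$, and $\rho\log n\to0$ | all Bonferroni polynomials |
| $\mathrm L_c$, $0<c\le\infty$ | $\rho\log n\to c$ | Laguerre sums with all $s_l<c$ |

For large $n$ we take $\delta=1/(n\rho^D)$ in $\mathrm P_D$, and $\delta=1/n$ otherwise. Define
$$\pi^-(x)=\sup_{q\text{ usable, lower}}\mu_x(q),\qquad\pi^+(x)=\inf_{q\text{ usable, upper}}\mu_x(q),$$
where $\mu(q)=\sum_k\mu(k)q(k)$. Then $0\le\pi^-\le\pi\le\pi^+\le1$. We add the subscript $D$ or $c$ when needed. For example, $\pi_1^-=\pi_2^-=(1-\mathbb E[k\mid x])_+$ and $\pi_1^+=1$.

For Borel $y:\mathcal X\to\{-1,0,1\}$, identified with the vector $(y(x_i))_i$, put
$$\Theta(y)=\mathbb E[y_+\pi^--y_-\pi^+].$$

We use two conditions, the first for attainment and the second for impossibility.

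**Regularity.** For each degree $e\ge1$ usable in the regime, almost every $x$ with $\mathbb E[k^e\mid x]<\infty$ lies in some $U\in\mathcal A$ with $\mathbb E[k^e;x\in U]<\infty$. This is vacuous in $\mathrm L_c$, and holds in $\mathrm P_D$ if $\mathbb Ek^D<\infty$. Any $\Lambda$ becomes regular once the sets $\{\mathbb E[k^e\mid x]\le m\}$ are added to $\mathcal A$. So regularity restricts only how many laws a single version of CSA can serve.

**Tail condition.** In $\mathrm P_D$ and $\mathrm L_\infty$, nothing is required. In $\mathrm I$, and in $\mathrm L_c$ with $c<\infty$, almost every $\mu_x$ must have a *power tail*:
$$\mu_x(k)\ge\gamma(k+1)^{-\beta}\quad\text{for all }k\ge1,$$
for some $\gamma,\beta>0$ depending on $x$. In the latter regime, $c$ must also be a continuity point of the monotone map $c\mapsto\mathbb E[\pi_c^+-\pi_c^-]$. This excludes at most countably many $c$.

**Lemma 1 (Simultaneous bound).** *For every fixed $(k_i,x_i)_{i\le n}$, with probability at least $1-\delta$, we have $\hat C(y)\le C(y)$ for all $y$.*

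**Lemma 2 (Laguerre limits).** *Let $\Psi_\nu(s)=\sum_k\nu(k)L_k(s)$. Then $\pi_c^-(x)$ and $\pi_c^+(x)$ are the least and greatest values of $\nu(0)$ over laws $\nu$ with $\Psi_\nu=\Psi_{\mu_x}$ on $[0,c)$. For $c=\infty$, both equal $\pi(x)$.*

**Lemma 3 (Attainment).** *In each regime, if $\Lambda$ is regular, then $\hat C(y)/n\ge\Theta(y)-o_P(1)$ for every Borel $y$.*

**Lemma 4 (Indistinguishable corpora).** *Assume a regime and the tail condition. For every Borel $\sigma:\mathcal X\to\{-,+\}$ and $\varepsilon>0$, there is a law $\Lambda'$ with the same $x$-marginal whose clean probability $\pi'$ satisfies $\mathbb E[\sigma(\pi^\sigma-\pi')]_+\le\varepsilon$. The laws of $(x_i,N_i)_{i\le n}$ under $\Lambda$ and $\Lambda'$ have total variation distance tending to zero.*

**Theorem 1 (FDR Control).** *For all $n$ and $\rho$, any rule that returns a certified set is valid. In particular, CSA is valid.*

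A set proposed by FTD, with weights learned from the same data, can thus be checked at no further statistical cost.

**Theorem 2 (Optimal Power).** *Assume one of the regimes. For bounded Borel $w\ge0$, let*
$$v^*(w)=\max\big\{\mathbb E[w\varphi]:\ \varphi:\mathcal X\to[0,1],\ \ \mathbb E[\varphi\,\pi^-]\ge(1-\alpha)\,\mathbb E[\varphi]\big\}.$$

*(a) Under the tail condition, every sequence of valid procedures satisfies*
$$\limsup_n\mathbb P\Big(\sum_{i\in S}w(x_i)\ge nv\Big)<1\qquad\text{for each }v>v^*(w).$$

*(b) If $\Lambda$ is regular and $\operatorname{ess\,sup}\pi^-\ne1-\alpha$, then CSA with objective $w$ satisfies*
$$\frac1n\sum_{i\in S}w(x_i)\ge v^*(w)-o_P(1).$$

**Remark 1.** Assume the conditions of both parts, and $\mathbb E\pi>0$. Taking $w=\pi$ shows that the optimal power is exactly $v^*(\pi)/\mathbb E\pi$. The default $w=1$ does not use $\pi$ and retains the largest possible fraction of items. Its limiting power is at least $1-\alpha$ times the optimum. It equals the optimum when $\pi^-=\pi$, as in $\mathrm L_\infty$.

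The lemmas are proved in Appendix A, and the remaining results in Appendix B.

## 5 Consequences

### 5.1 The Analysis of CSA

**Effect of the sampling rate.** Lower polynomials have odd degree. At polynomial rates, the optimal power can therefore change only at $\rho\asymp n^{-1},n^{-1/3},n^{-1/5},\dots$.

Suppose, for example, that a contaminated item has between one and five copies, uniformly and independently of its scores. Then $1-\pi_D^-=\min\{1,F_D(1-\pi)\}$, with the following factors.

| $D$ | Roots of the best polynomial | $F_D$ |
|---|---|---|
| $1,2$ | $1$ | $3$ |
| $3,4$ | $1,4,5$ | $1.1$ |
| $\ge5$ | $1,2,3,4,5$ | $1$ |

Every valid procedure must in effect overstate contamination by the factor $F_D$. Without duplicates the reference is unbiased, and $\pi^-=\pi$ already at $D=1$.

**Effect of heavy duplication.** Heavy tails remove all the steps after the first.

**Corollary 1.** *Suppose that almost every $\mu_x$ has a power tail and an infinite third moment. Then Theorem 2 holds with $\pi^-=(1-\mathbb E[k\mid x])_+$ along every sequence with $n\rho\to\infty$ and $\rho\log n\to0$. Here part (b) uses $\delta=1/(n\rho)$ and regularity for $e=1$.*

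Across this whole range it is optimal to charge an item once for each copy. By (1), this charge is estimated from the items found exactly once.

### 5.2 The Application of CSA

Zhang et al. (2026) judge a filter by whether it preserves model rankings. Let $y(x)$ be the correctness of model A minus that of model B. Then A beats B on the clean items exactly when $C(y)>0$.

**Theorem 3 (Sharp Clean Comparisons).** *Assume a regime and the tail condition, and let $y$ be Borel. Suppose that statistics $T_n$ satisfy $\mathbb P(T_n>C(y))\le\delta_0$ for every fixed $(k_i,x_i)_{i\le n}$. Then*
$$\limsup_n\mathbb P\big(T_n/n>\Theta(y)+\varepsilon\big)\le\delta_0\qquad\text{for all }\varepsilon>0.$$
*If $\Lambda$ is also regular, then $\hat C(y)/n\to\Theta(y)$ in probability.*

Under these conditions, CSA certifies the comparison if $\Theta(y)>0$. If $\Theta(y)<0$, no method certifies it with limiting probability above its own error level.

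Taking $y=-\mathbb 1_A$ shows that the certifiable number of *contaminated* items with $x\in A$ is $n\mathbb E[(1-\pi^+)\mathbb 1_A]+o(n)$. The leading term vanishes for $D\le1$ and can grow only at even $D$. Reversing the null and the alternative thus changes how much of the corpus must be seen.

## 6 Conclusion

A random corpus sample can replace the assumption of a representative reference. At polynomial sampling rates it reveals finitely many moments of the copy number. At rate $c/\log n$, under power tails, it reveals a Laguerre transform on $[0,c]$. These quantities determine the optimal power and the model comparisons that can be certified.

## 7 Limitations

The sample must be random, with a known rate, and each unit must match at most one item. A file containing a whole benchmark must therefore be sampled in pieces. Contamination means having a copy that the auditor's matcher would recognize, and the effect of such copies on other items is not modeled.

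The power results are first-order asymptotics for a fixed law. They do not cover expected power, fixed $\rho$, or in general the boundaries $n\rho^D\asymp1$. We claim no efficient algorithm for the full maximization, although Theorem 1 holds for any subfamily of certificates. We report no experiments.

## A Appendix A

We identify a sequence $f$ with its generating function $f(z)=\sum_kf_kz^k$. Sampling at rate $\rho$ maps $f$ to $f^\rho(z)=f(1-\rho+\rho z)$. Constants $C$ may change from line to line and never depend on $n$.

### A.1 Proof of Lemma 1

By (1) and (2), $\mathbb EW_i\le b(x_i)\mathbb 1_0(k_i)$. We have $|\lambda W_i|\le1/2$, and $e^{u-u^2}\le1+u$ for $|u|\le1/2$. Independence then gives
$$\mathbb E\exp\sum_i\big\{\lambda W_i-\lambda^2W_i^2-\lambda b(x_i)\mathbb 1_0(k_i)\big\}\le1.$$
By Markov's inequality, $B_{J,m}>\sum_ib(x_i)\mathbb 1_0(k_i)$ has probability at most $\delta/(J(J+1)m^2)$. These bounds sum to less than $\delta$. Finally, $b\mathbb 1_0-(b-y)_+\le y\mathbb 1_0$. □

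### A.2 Proof of Lemma 2

We use two more classical facts (Szegő, 1975). First, $L_k(s)\to0$ as $k\to\infty$ for each $s>0$. Second, $\int_0^\infty e^{-\xi s}L_k(s)\,ds=(\xi-1)^k/\xi^{k+1}$. Hence, for summable $f$ and $|z|<1$,
$$f(z)=\xi\int_0^\infty e^{-\xi s}\Psi_f(s)\,ds,\qquad\xi=\frac1{1-z},\quad\operatorname{Re}\xi>\tfrac12.\tag{3}$$

Write $\mu=\mu_x$. If $\Psi_\nu=\Psi_\mu$ on $[0,c)$, then $\nu(q)=\mu(q)$ for all usable $q$. Thus $\pi_c^-\le\nu(0)\le\pi_c^+$.

Conversely, the functions $k\mapsto L_k(s)$, for rational $s\in[0,c)$, are continuous on the compact space $\{0,1,\dots,\infty\}$. Their real span $E$ contains the constants. Define the sublinear functional
$$p(g)=\inf\{\mu(q):q\in E,\ q\ge g\}.$$
Rounding coefficients and adding a small constant shows that $p(\mathbb 1_0)=\pi_c^+$ and $-p(-\mathbb 1_0)=\pi_c^-$.

The Hahn–Banach theorem gives a linear functional $\nu\le p$ on the continuous functions, with $\nu(\mathbb 1_0)$ equal to either value. It is positive and agrees with $\mu$ on $E$, so it is a probability measure. Letting $s\downarrow0$ in $\sum_{k<\infty}\nu(k)L_k(s)=\Psi_\mu(s)$ shows that it has no mass at infinity. By continuity, the transforms agree on $[0,c)$. For $c=\infty$, (3) forces $\nu=\mu$. □

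### A.3 Proof of Lemma 3

*Choosing a certificate.* Fix $\varepsilon>0$. At each $x$ with $y(x)\ne0$, set $b=y(x)$ and take the first usable $q$ for which $b\mu_x(q)\ge y_+\pi^--y_-\pi^+-\varepsilon$. Keep finitely many of these choices, covering all but probability $\varepsilon$, and set $b=0$ elsewhere.

If a cell uses a polynomial of degree $e$, then $\mathbb E[k^e\mid x]<\infty$ on it. By regularity, after discarding total probability $\varepsilon$, each such cell lies in some $U\in\mathcal A$ with $\mathbb E[k^e;x\in U]<\infty$. For bounded $q$, take $U=\mathcal X$.

Approximate the cells in probability by disjoint sets from $\mathcal A$, each inside its $U$. Since $\mu_x(q)\mathbb 1_U$ is integrable, we obtain a fixed certificate $J$ with
$$\mathbb E\big[b\,q(k)-(b-y)_+\big]\ge\Theta(y)-C\varepsilon.$$
It remains to show that $B_{J,m}/n\to\mathbb E[b\,q(k)]$ in probability for some $m=m_n$.

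*Polynomials.* Let $e$ be the largest degree used, so that $H=O(\rho^{-e})$ and $H\log(1/\delta)=o(n)$. The finite moments on the cells give $\mathbb E|W_i|\le C$. By (1) and dominated convergence, $\mathbb EW_i\to\mathbb E[b\,q(k)]$.

The variance of the average of the $W_i$ is at most $CH/n\to0$, and $\mathbb E[\lambda W_i^2]\le C/m$. If $m\to\infty$ slowly enough, the logarithmic term in $B_{J,m}$ is also $o(n)$.

*Laguerre sums.* Here $\mathbb EW_i=\mathbb E[b\,q(k)]$ and $H\le Ce^{s/(2\rho)}$ for some $s<c$. So $H\le n^{1/2-\eta}$ for some $\eta>0$ and all large $n$. Take $m=\lceil\sqrt n\rceil$. The variance is at most $H^2/n$, we have $\lambda W_i^2\le H/m$, and the logarithmic term is $O(mH\log n)=o(n)$. □

### A.4 Matching finitely many moments

In this section and the next, $\pi^\sigma(\mu)$ denotes $\pi^\sigma$ computed from a measure $\mu$.

**Lemma 5.** *For every law $\mu$, integer $D\ge0$, sign $\sigma$ and $\varepsilon>0$, there is a polynomial $f$ divisible by $(1-z)^{D+1}$ such that $\mu+f\ge0$ and $|\mu(0)+f_0-\pi_D^\sigma(\mu)|\le\varepsilon$.*

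*Proof.* Let $\mathcal Q$ be the set of Bonferroni polynomials of degree at most $D$ and sign $\sigma$ on the positive integers. Put
$$\Delta(\mu)=\inf_{q\in\mathcal Q}\sum_{k\ge1}\mu(k)|q(k)|.$$
Then $\pi_D^+=\mu(0)+\Delta$ for $\sigma=+$, and $\pi_D^-=(\mu(0)-\Delta)_+$ for $\sigma=-$.

Every sequence in $\mathcal Q$ has a subsequence of constant degree along which each root is constant or tends to infinity. Its pointwise limit lies in $\mathcal Q$. Let $\mu^K$ be the restriction of $\mu$ to $\{0,\dots,K\}$. Applying Fatou's lemma to near-minimizers gives $\Delta(\mu^K)\uparrow\Delta(\mu)$.

Take $K$ large, then $M>\max(K,D)$ much larger, and set
$$v=\mu(0)+(1-K/M)\big(\pi_D^\sigma(\mu^K)-\mu(0)\big)\ge0.$$
It suffices to find a measure $\nu$ on $\{0,\dots,M\}$ with $\nu(0)=v$ and the same moments of orders $0,\dots,D$ as $\mu^K$. We can then take $f=\nu-\mu^K$.

By Farkas' lemma, $\nu$ exists if $\mu^K(p)\ge vp(0)$ for every polynomial $p$ of degree at most $D$ that is nonnegative on $\{1,\dots,M\}$. These polynomials form a pointed polyhedral cone of dimension $D+1$. Each extreme ray vanishes at $D$ of the points, so it is generated by $\sigma'q$, where $q=\prod_{j=1}^D(1-k/a_j)$ has sign $\sigma'$ on $\{1,\dots,M\}$. The required inequality becomes
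$$\sum_{k=1}^K\mu(k)|q(k)|\ge\sigma'(v-\mu(0)).$$
If $\sigma'\ne\sigma$, the right side is nonpositive. If $\sigma'=\sigma=(-1)^D$, then $q$ keeps its sign beyond $M$, so $q\in\mathcal Q$.

In the remaining case $M$ must be a root, since otherwise $q(M)$ would have sign $(-1)^D$. Then $q=(1-k/M)\tilde q$ with $\tilde q\in\mathcal Q$. In both of the last two cases, the left side is at least $(1-K/M)\Delta(\mu^K)\ge\sigma(v-\mu(0))$. □

### A.5 Perturbations at the logarithmic scale

Fix a law $\mu$ with $\mu(k)\ge\gamma(k+1)^{-\beta}$ for $k\ge1$. We may take $\beta\ge2$ to be an integer.

Let $X$ be the space of sequences with $(k+1)^\beta f_k\to0$, normed by $\|f\|=\sup_k(k+1)^\beta|f_k|$. Suppose that the derivatives of $f$ of orders $0,\dots,\beta$ are bounded by $A$ on the unit disk. Then $f\in X$ by Parseval's identity, and $\|f\|\le CA$ by Cauchy's estimates.

For $\tau>0$, define
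$$E_\tau(z)=\exp\Big\{-\tau\Big(\frac1{1-z}-\frac12\Big)\Big\},\qquad\omega(z)=(1-z)^{2\beta}E_\tau(z).$$
Let $V_\tau$ consist of the products of $\omega$ with real polynomials. On the disk $|E_\tau|\le1$, and each differentiation of $\omega$ costs at most two powers of $1-z$. So every $f\in V_\tau$ satisfies
$$|f^{(j)}(z)|\le C|E_\tau(z)|\qquad(j\le\beta,\ |z|<1).\tag{4}$$
In particular, $f\in X$ and $\sum_kf_k=0$.

**Lemma 6.** *If $f\in V_\tau$, $\mu+f\ge0$, $\rho\to0$ and $\limsup\rho\log n<\tau$, then $n\chi^2(\mu^\rho+f^\rho\,\|\,\mu^\rho)\to0$.*

*Proof.* On the image of the disk under $z\mapsto1-\rho+\rho z$, we have $\operatorname{Re}\frac1{1-z}\ge\frac1{2\rho}$. By (4),
$$|f_j^\rho|\le Ce^{-\tau/(2\rho)}(j+1)^{-\beta}.$$
Let $R$ be the time of the $(j+1)$th success in Bernoulli$(\rho)$ trials, so that $\mathbb ER=(j+1)/\rho$. For $j\ge1$, Jensen's inequality gives
$$\mu^\rho(j)\ge\frac\gamma\rho\,\mathbb E[R^{-\beta}]\ge\gamma\rho^{\beta-1}(j+1)^{-\beta}.$$
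For small $\rho$, the final bound also holds at $j=0$, because $\mu^\rho(0)\ge(1-\rho)\mu(1)$. Therefore $\chi^2\le C\rho^{-\beta}e^{-\tau/\rho}=o(1/n)$. □

The next lemma shows that these smooth perturbations reach as far as arbitrary laws with the same Laguerre transform.

**Lemma 7.** *Let $\tau<c'<\infty$, and let $\nu$ be a law with $\Psi_\nu=\Psi_\mu$ on $[0,c')$. For each sign $\sigma$,*
$$\Delta:=\sup\{\sigma f_0:\ f\in V_\tau,\ f_k\ge-\mu(k)\text{ for all }k\ge1\}\ \ge\ \sigma(\nu(0)-\mu(0)).$$

*Proof.* We may assume $\Delta<\infty$.

*Step 1: a multiplier.* The convex set $\mathcal C=\{g\in X:g_k\ge-\mu(k)\text{ for }k\ge1\}$ contains the ball of radius $\gamma$. On $V_\tau$, the functional $\sigma f_0$ is at most $\Delta$ times the Minkowski functional of $\mathcal C$. By the Hahn–Banach theorem, it extends to a continuous functional on $X$ that is at most $\Delta$ on $\mathcal C$.

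Write this extension as $g\mapsto-\sum_kr_kg_k$, where $\sum_k|r_k|(k+1)^{-\beta}<\infty$. Testing it on multiples of unit vectors and on truncations of $-\mu$ gives
$$r_0=0,\qquad r_k\ge0,\qquad\sum_kr_k\mu(k)\le\Delta.$$
Put $q=(\sigma,r_1,r_2,\dots)$ and $\langle q,g\rangle=\sum_kq_kg_k$. This pairing is continuous on $X$ and vanishes on $V_\tau$. We extend it to complex sequences.

*Step 2: analytic continuation.* For $|\zeta|>1$, let $Q(\zeta)=\sum_kq_k\zeta^{-k-1}=\langle q,(\zeta-z)^{-1}\rangle$. Expanding the geometric series shows that $\omega(z)/(\zeta-z)$ lies in the closed complex span of $V_\tau$. Hence
$$Q(\zeta)=\frac{\langle q,G_\zeta\rangle}{\omega(\zeta)},\qquad G_\zeta(z)=\frac{\omega(\zeta)-\omega(z)}{\zeta-z}.\tag{5}$$

To bound $G_\zeta$, let $0<d=|1-\zeta|\le3$ and $a=d^2/16$. At points of the unit disk with $|z-\zeta|\ge a$, (4) bounds the derivatives of $G_\zeta$ up to order $\beta$ by $Ca^{-\beta-1}(1+|\omega(\zeta)|)$.

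On the disk $|z-\zeta|\le2a$, we have $|\frac1{1-z}-\frac1{1-\zeta}|\le1$, and so $|\omega(z)|\le C|\omega(\zeta)|$. Cauchy's estimates then give the same derivative bound for $|z-\zeta|<a$. Thus $\|G_\zeta\|\le Cd^{-2\beta-2}(1+|\omega(\zeta)|)$.

Each coefficient of $G_\zeta$ is analytic in $\zeta\ne1$, and the series $\langle q,G_\zeta\rangle$ converges locally uniformly. So (5) continues $Q$ analytically to $\{|\zeta|<2\}\setminus\{1\}$, with
$$|Q(\zeta)|\le C|1-\zeta|^{-4\beta-2}\big(1+|E_\tau(\zeta)|^{-1}\big).\tag{6}$$

*Step 3: a contour integral.* Let $F=\nu-\mu$. For small $\eta>0$, put $\theta=1-2\eta^2$, and let $\Gamma$ be the circle $|\zeta-(1-\eta)|=\eta+\eta^2$, which encloses $1$. Start from a circle about the origin with radius in $(1,1/\theta)$ and deform it to $\Gamma$. This gives
$$\sum_kq_kF_k\theta^k=\frac1{2\pi i}\oint_\Gamma Q(\zeta)F(\theta\zeta)\,d\zeta.$$

The disk with diameter $[1-\ell,1]$ is the region $\operatorname{Re}\frac1{1-z}\ge1/\ell$. On $\Gamma$ we therefore have $|1-\zeta|\ge\eta^2$ and $\operatorname{Re}\frac1{1-\zeta}\le\frac1{2\eta}$. By (6), $|Q(\zeta)|\le C\eta^{-8\beta-4}e^{\tau/(2\eta)}$ there.

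The circle $\theta\Gamma$ has its diameter inside $[1-2\eta-3\eta^2,\,1-\eta^2]$. On it, $\xi=\frac1{1-z}$ satisfies $|\xi|\le\eta^{-2}$ and $\operatorname{Re}\xi\ge\frac1{2\eta}-1$. Since $\Psi_F$ vanishes on $[0,c')$ and $|\Psi_F(s)|\le2e^{s/2}$, (3) gives $|F(\theta\zeta)|\le C\eta^{-2}e^{-c'/(2\eta)}$.

As $\tau<c'$, the integral tends to zero when $\eta\to0$. Monotone convergence, applied to $\nu$ and $\mu$ separately, now gives
$$\sigma\nu(0)+\sum_kr_k\nu(k)=\sigma\mu(0)+\sum_kr_k\mu(k)\le\sigma\mu(0)+\Delta.$$
The sum on the left is nonnegative, which proves the lemma. □

### A.6 Proof of Lemma 4

In $\mathrm L_\infty$, take $\Lambda'=\Lambda$. Otherwise fix $x$, and write $\mu=\mu_x$ and $\sigma=\sigma(x)$. We construct a law $\nu=\mu+f$ with
$$\sigma\nu(0)\ge\sigma\pi^\sigma(\mu)-C\varepsilon\qquad\text{and}\qquad n\,d_H^2(\mu^\rho,\nu^\rho)\to0,\tag{7}$$
where $d_H$ is the Hellinger distance and the constant $C$ in (7) is absolute. Recall that $d_H^2$ is bounded by both the $\ell_1$ distance and the $\chi^2$ divergence.

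*Regime $\mathrm P_D$.* Take $f=(1-z)^{D+1}p(z)$ from Lemma 5. Then $\|f^\rho\|_1\le(2\rho)^{D+1}\|p\|_1=o(1/n)$.

*Regime $\mathrm I$.* Take $f^\circ$ from Lemma 5 with $D=2\beta-1$. The interval $[\pi_D^-,\pi_D^+]$ contains the interval for regime $\mathrm I$. For $\tau\le1$, $j\ge1$ and $|z|<1$,
$$|E_\tau-1|\le\tau|1-z|^{-1},\qquad|E_\tau^{(j)}|\le C\tau|1-z|^{-2j}.$$
Since $(1-z)^{2\beta}$ divides $f^\circ$, Leibniz's rule gives $\|f^\circ E_\tau-f^\circ\|\le C\tau$.

Put $f=(1-\varepsilon)f^\circ E_\tau\in V_\tau$. For $k\ge1$ we have $\mu(k)+(1-\varepsilon)f_k^\circ\ge\varepsilon\gamma(k+1)^{-\beta}$. Also, $f_0=(1-\varepsilon)e^{-\tau/2}f_0^\circ$. For a small fixed $\tau$, the sequence $\mu+f$ is therefore a law satisfying the first part of (7). Lemma 6 gives the second.

*Regime $\mathrm L_c$, $c<\infty$.* By the continuity assumption, choose $c'>c$ with $\mathbb E|\pi_{c'}^\pm-\pi_c^\pm|\le\varepsilon$. It suffices to prove (7) with $\pi_{c'}^\sigma$. Take $\tau\in(c,c')$.

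By Lemmas 2 and 7, after scaling down if necessary, some $f\in V_\tau$ has $f_k\ge-\mu(k)$ for $k\ge1$ and the following property: $\mu(0)+f_0$ lies between $\mu(0)$ and $\pi_{c'}^\sigma$, within $\varepsilon$ of the latter. Then $\mu+f$ is a law, and Lemma 6 applies.

*Assembling the laws.* The pairs $(x,\nu)$ satisfying (7) form a Borel set. Such a set has a universally measurable selector on its projection (Jankov–von Neumann; Kechris, 1995, Theorem 18.1). So we may choose $\nu_x$ Borel in $x$ outside a null set.

By Egorov's theorem, the convergence in (7) is uniform outside a set of probability $\varepsilon$. On that set, reset $\nu_x=\mu_x$. Let $\Lambda'$ have conditional laws $\nu_x$. The squared Hellinger distance for one observation $(x,N)$ is $o(1/n)$, so the total variation distance for $n$ observations tends to zero. Rescaling $\varepsilon$ finishes the proof. □

## B Appendix B

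**Proof of Theorem 1.** On the event of Lemma 1, every certified set $S$ contains at least $(1-\alpha+\delta)|S|$ clean items. Hence $\mathrm{FDR}\le(\alpha-\delta)+\delta=\alpha$. □

We next note that, for any procedure, any fixed law and $\rho\to0$,
$$|\{i\in S:k_i=0\}|=\sum_{i\in S}\pi(x_i)+o_P(n).\tag{8}$$
Given the observations and the procedure's randomness, the clean indicators are independent. Their means are $p_i=\mathbb 1\{N_i=0\}\pi(x_i)/\mathbb P(N=0\mid x_i)$. Their sum over $S$ is therefore $\sum_{i\in S}p_i+O_P(\sqrt n)$. Moreover, $\mathbb E|p_i-\pi(x_i)|\le2\mathbb P(N>0)\to0$, which proves (8).

**Proof of Theorem 2.** Put $g=\pi^--(1-\alpha)$.

(a) If $v^*(w)=\mathbb Ew$, the law of large numbers suffices. Otherwise we may assume $v^*(w)<v<\mathbb Ew$. By weak-* compactness, $\max\{\mathbb E[\varphi g]:\mathbb E[\varphi w]\ge v\}$ is attained, and it is negative. Since $\varphi=1$ is strictly feasible, Lagrange duality gives $\theta\ge0$ and $\varepsilon>0$ with
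$$\mathbb E(g+\theta w)_+-\theta v=-4\varepsilon.$$
Take $\Lambda'$ from Lemma 4 with $\sigma=-$, so that $\mathbb E(\pi'-\pi^-)_+\le\varepsilon$. Let $\mathcal E$ be the event $\sum_{i\in S}w(x_i)\ge nv$. Under $\Lambda'$, (8) shows that on $\mathcal E$,
$$|\{i\in S:k_i=0\}|-(1-\alpha)|S|\le\sum_{i=1}^n\big[(g+\theta w)_++(\pi'-\pi^-)_+\big](x_i)-\theta nv+o_P(n).$$
The right side is at most $-3\varepsilon n+o_P(n)$. So on $\mathcal E$, outside an event of vanishing probability, the contaminated share of $S$ is at least $\alpha+2\varepsilon$.

Validity under $\Lambda'$ forces $\limsup\mathbb P_{\Lambda'}(\mathcal E)\le\alpha/(\alpha+2\varepsilon)<1$. By Lemma 4, the same bound holds under $\Lambda$.

(b) If $\operatorname{ess\,sup}g<0$, then $v^*(w)=0$ and there is nothing to prove. Otherwise $\mathbb P(g>0)>0$. Mixing an optimal $\varphi$ with a small multiple of $\mathbb 1\{g>0\}$ gives $\mathbb E[\varphi g]>0$ and $\mathbb E[\varphi w]\ge v^*(w)-\varepsilon$.

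Since $x$ is atomless, Lyapunov's convexity theorem gives a Borel set $A$ whose indicator has the same two integrals. Apply Lemma 3 to $y=\mathbb 1_A$. As $\delta\to0$, the set $\{i:x_i\in A\}$ is certified with probability tending to one. The objective value of CSA is at least that of this set. □

**Proof of Remark 1.** The formula for the optimal power follows from (8) and Theorem 2. With $w=1$, CSA retains at least $(1-\alpha)v^*(1)n-o_P(n)$ clean items, and $v^*(1)\ge v^*(\pi)$.

Now let $\pi^-=\pi$. If $v^*(1)=1$, CSA retains all but $o_P(n)$ items. Otherwise $v^*(\pi)\le(1-\alpha)v^*(1)$. Indeed, a feasible $\varphi$ with $\mathbb E[\varphi\pi]>(1-\alpha)v^*(1)$ could be enlarged to a feasible one with $\mathbb E\varphi>v^*(1)$. □

**Proof of Corollary 1.** Lower polynomials of degree at least three have conditional mean $-\infty$. So $\pi^-$ is the same in regimes $\mathrm P_1$ and $\mathrm I$. The proof of Lemma 4 for regime $\mathrm I$ uses only $\rho\log n\to0$. The proof of Lemma 3 for polynomials of degree at most one uses only $n\rho\to\infty$. The proof of Theorem 2 now applies unchanged. □

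**Proof of Theorem 3.** Apply Lemma 4 with tolerance $\varepsilon/2$, taking $\sigma=-$ where $y=1$ and $\sigma=+$ elsewhere. Under $\Lambda'$,
$$C(y)/n\to\mathbb E[y\pi']\le\Theta(y)+\varepsilon/2$$
in probability. So $T_n/n>\Theta(y)+\varepsilon$ has probability at most $\delta_0+o(1)$ under $\Lambda'$, and hence under $\Lambda$.

By Lemma 1, the statistic $\hat C(y)$ satisfies the hypothesis for every $\delta_0>0$ once $n$ is large. Thus $\hat C(y)/n\le\Theta(y)+o_P(1)$, and Lemma 3 gives the reverse inequality. □
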